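\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\renewcommand\labelenumi{{\rm(\roman{enumi})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\e}{\varepsilon}

\title{A short proof of the shallow ReLU approximation theorem\\ for weighted variation spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeVore, Nowak, Parhi, and Siegel proved that ReLU networks with one hidden layer of width $n$ approximate the functions of a weighted variation space on the unit ball of $\R^d$ with $L_2$ error $O(n^{-\frac12-\frac3{2d}})$. We give a short, deterministic, and self-contained proof of their theorem. Starting from a wide network, we remove one neuron at a time by means of a linear dependence among $d+3$ nearby neurons. The argument needs only the pigeonhole principle, a count of linear equations, and an integral over a slab. Small changes extend it to powers of the ReLU, to smaller weights, and to the cube.
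\end{abstract}

\noindent\textbf{Keywords---}Neural networks, approximation rates, weighted variation spaces, pruning.

\section{Introduction}
\label{S:intro}

Which functions on a domain $\Omega\subset\R^d$ can be approximated at a given rate by networks with $n$ neurons? For networks with one hidden layer, a standard sufficient condition is membership in the variation space $\cV$. This space consists of the limits of networks whose coefficients stay bounded in $\ell_1$. Maurey's sampling argument \cite{Pisier}, applied to networks by Barron \cite{Barron}, gives the rate $n^{-1/2}$ in $L_2(\Omega)$, and Makovoz \cite{Makovoz} improved it by grouping similar neurons. For the ReLU activation the rate on $\cV$ is $n^{-\frac12-\frac3{2d}}$, and this exponent is optimal \cite{Bach,SX,Siegel}. The same exponent had appeared earlier in the approximation of zonoids by zonotopes \cite{BL,Matousek}.

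DeVore, Nowak, Parhi, and Siegel \cite{DNPS} discovered that the rate survives on a strictly larger space $\cV_w$. In this space, a neuron that is active only near the boundary of $\Omega$ is charged a small weight. Their main result \cite[Theorem~6.1]{DNPS} concerns the Euclidean ball. It has since been extended by Li, Shi, and Zhou \cite{LSZ} and by Yang and Shi \cite{YS}.

Our purpose is to give a simpler proof of this theorem, with the same weight and the same rate in every dimension. The idea is as follows. Consider a network with $N$ neurons and weighted coefficient sum one. It contains $d+3$ neurons that lie within $O(N^{-1/d})$ of one another and carry weighted mass $O(1/N)$. Their coefficients can be adjusted until one of them vanishes, while both their total mass and the sum of their affine parts stay fixed. The network then changes only on a thin slab, and the change has norm $O(N^{-1-\frac3{2d}})$. The adjustment can be made in two opposite directions, and for one of them the squared error grows by at most the square of this norm. Summing over $N>n$ gives the theorem.

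In \S\ref{S:ReLU} and \S\ref{S:variation} we fix notation and describe the earlier proofs. The new proof is given in full in \S\ref{S:ball} and quotes no outside result. Some variants are treated in \S\ref{S:variants}, and \S\ref{S:concluding} explains where the simplification comes from.

\section{Approximation by shallow ReLU networks}
\label{S:ReLU}

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B^d$ for the closed unit ball of $\R^d$, and $S^{d-1}$ for the unit sphere. Except in \S\ref{SS:cube}, the domain is $\Omega=B^d$. An \emph{atom} is a function on $\Omega$ of the form
\begin{equation}
\label{atoms}
\phi=\ell_+=\max\{\ell,0\},\qquad \ell(x)=\xi\cdot x-t,\qquad \xi\in S^{d-1},\quad -1\le t<1.
\end{equation}
We omit $t=1$, which gives the zero function. We call $\ell$ the \emph{affine part} of $\phi$ and denote the dictionary of all atoms by $\cD$. An index or a prime on $\phi$ is passed on to its affine part and its parameters.

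A \emph{network with $N$ terms} is an expression $S=\sum_{i=1}^Na_i\phi_i$ with $\phi_i\in\cD$ and real $a_i\ne0$. The empty sum is allowed. Let $\Sigma_n$ be the set of functions given by networks with at most $n$ terms, and put
\begin{equation}
E_n(f):=\inf_{S\in\Sigma_n}\|f-S\|_{L_2(\Omega)},\qquad f\in L_2(\Omega).
\end{equation}

\section{Weighted variation model classes}
\label{S:variation}

The weight assigned in \cite{DNPS} to the atom \eqref{atoms} is
\begin{equation}
\label{weight}
w(\phi):=(1-t)^{\frac12+\frac d4}.
\end{equation}
We call $\sum_i|a_i|w(\phi_i)$ the \emph{cost} of the network $\sum_ia_i\phi_i$. The \emph{weighted variation space} $\cV_w$ consists of the $L_2(\Omega)$ limits of sequences of networks of bounded cost. The norm $\|f\|_{\cV_w}$ is the infimum of those $M$ for which $f$ is a limit of networks of cost at most $M$.

We know of three earlier routes to the approximation rate on $\cV_w$.

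The original proof \cite{DNPS} builds a linear space, spanned by $n$ atoms from a graded grid, which approximates each atom $\phi$ to accuracy $Cw(\phi)n^{-\frac3{2d}}$. Maurey's theorem is then applied to the residuals. Most of the work goes into writing the affine part of $\phi$ as a combination of suitably placed grid functions with bounded coefficients.

Li, Shi, and Zhou \cite[Theorem~3.3 and Lemma~A.2]{LSZ} treat all positive integer powers of the ReLU. They estimate the derivatives of the normalized atoms with respect to $\xi$ and $r=\sqrt{1-t}$, and obtain H\"older smoothness up to $r=0$. This brings the problem under the theory of smoothly parameterized dictionaries of Siegel and Xu \cite{SX}, which rests on local polynomial interpolation and sampling.

Yang and Shi \cite{YS} prove much more general results, for convex bodies and $L_q$ norms, using coverings by caps and bounds on their overlap. They also show that smaller weights than \eqref{weight} suffice on the ball.

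Several ingredients of our proof have earlier sources. The variable $r$ is that of \cite{LSZ}, and it is implicit in the graded grid of \cite{DNPS}. The cancellation of affine parts, which confines the error to a slab, is used in \cite{BL,Matousek,DNPS}. Repeated thinning of a long sum is the strategy of Matou\v sek \cite{Matousek} and Siegel \cite{Siegel}, who remove a fixed fraction of the terms in each round by discrepancy methods. Our removal step is the one in the usual proof of Carath\'eodory's theorem. Local versions of it occur in survey sampling \cite{GT}, with a random direction, and in network compression \cite{WLPCZ}. We choose the direction by the classical greedy rule for balancing vectors in a Hilbert space. What we add is the observation that these devices, joined by Lemma~\ref{L:slab} below, already give the full theorem.

\section{Approximation in $L_2(B^d)$}
\label{S:ball}

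The following is Theorem~6.1 of \cite{DNPS}, together with its planar case, Theorem~5.2 there.

\begin{theorem}
\label{T:main}
Let $d\ge2$, let $\Omega=B^d$, and let $w$ be given by \eqref{weight}. Every $f\in\cV_w$ satisfies
\begin{equation}
\label{main}
E_n(f)\le C\|f\|_{\cV_w}\,n^{-\frac12-\frac3{2d}},\qquad n\ge1,
\end{equation}
with a constant $C$ that depends only on $d$.
\end{theorem}

The geometry of the ball enters only through the next proposition. It says that a linear relation among the affine parts of nearby atoms is nearly a relation among the atoms themselves.

\begin{prop}
\label{P:cells}
There is a constant $A$, depending only on $d$, with the following properties.
\begin{enumerate}
\item Every atom satisfies $\|\phi\|_{L_2(\Omega)}\le Aw(\phi)$.
\item For each real $K\ge1$, the dictionary $\cD$ can be partitioned into at most $K$ cells so that, for any finitely many atoms $\phi_i$ from one cell and any real numbers $c_i$,
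\begin{equation}
\label{relation}
\sum_ic_i\ell_i=0\quad\Longrightarrow\quad
\Big\|\sum_ic_i\phi_i\Big\|_{L_2(\Omega)}\le AK^{-\frac3{2d}}\sum_i|c_i|w(\phi_i).
\end{equation}
\end{enumerate}
\end{prop}

We prove the proposition first and then derive the theorem from it.

\subsection{The proof of Proposition \ref{P:cells}}
\label{SS:cells}

For an atom $\phi$, put $r:=\sqrt{1-t}\in(0,\sqrt2]$. Then $w(\phi)^2=r^{d+2}$, and $\phi\le r^2$ on $\Omega$. For $\delta>0$, let
\begin{equation}
\Gamma(\phi,\delta):=\{x\in\Omega:\ \phi(x)\le2r\delta\}.
\end{equation}

\begin{lemma}
\label{L:slab}
Let $\phi,\phi'\in\cD$ and $\delta>0$.
\begin{enumerate}
\item We have $\|\phi\|_{L_2(\Gamma(\phi,\delta))}\le C_1w(\phi)\delta^{3/2}$, where $C_1$ depends only on $d$.
\item If $\|\xi-\xi'\|+|r-r'|\le\delta$, then every $x\in\Omega$ with $\phi'(x)=0$ lies in $\Gamma(\phi,\delta)$.
\end{enumerate}
\end{lemma}

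\begin{proof}
(i) For $u>0$, the section $\{x\in\Omega:\ell(x)=u\}$ is either empty or a $(d-1)$-dimensional ball of squared radius $1-(t+u)^2\le2(1-t-u)\le2r^2$. Hence
\begin{equation}
\label{slab}
\int_{\Gamma(\phi,\delta)}\phi^2\,dx\le|B^{d-1}|(\sqrt2\,r)^{d-1}\int_0^{2r\delta}u^2\,du=C_1^2\,r^{d+2}\delta^3,
\end{equation}
where $C_1^2:=\frac83\,2^{(d-1)/2}|B^{d-1}|$ and $|B^{d-1}|$ is the volume of $B^{d-1}$.

(ii) Put $\rho:=\sqrt{1-\xi\cdot x}$ and $\rho':=\sqrt{1-\xi'\cdot x}$, so that $\ell(x)=r^2-\rho^2$ and $\ell'(x)=r'^2-\rho'^2$. The identity
\[
2\rho^2=\|x-\xi\|^2+(1-\|x\|^2)
\]
shows that $\sqrt2\,\rho$ is the distance in $\R^{d+1}$ from $(x,\sqrt{1-\|x\|^2})$ to $(\xi,0)$. The triangle inequality therefore gives $|\rho-\rho'|\le\|\xi-\xi'\|$. Since $\phi'(x)=0$, we have $r'\le\rho'$, and so
\[
r-\rho\le(r-r')+(\rho'-\rho)\le\delta.
\]
If $\rho\ge r$, then $\phi(x)=0$. Otherwise $\phi(x)=(r+\rho)(r-\rho)\le2r\delta$.
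\end{proof}

\begin{proof}[Proof of Proposition \ref{P:cells}]
Take $A:=C_1(24\sqrt d)^{3/2}$. Since $\phi\le r^2\le2r$, we have $\Gamma(\phi,1)=\Omega$. Thus (i) follows from Lemma~\ref{L:slab}(i).

For (ii), label each atom by the point $z:=(1+r)\xi\in[-3,3]^d$. Partition $[-3,3]^d$ into $m^d\le K$ cubes of side $6/m$, where $m:=\lfloor K^{1/d}\rfloor\ge K^{1/d}/2$. A cell consists of the atoms whose labels lie in one cube. Because
\begin{equation}
\label{labels}
\|z-z'\|^2=(r-r')^2+(1+r)(1+r')\|\xi-\xi'\|^2,
\end{equation}
any two atoms in the same cell satisfy
\[
\|\xi-\xi'\|+|r-r'|\le2\|z-z'\|\le24\sqrt d\,K^{-1/d}=:\delta.
\]

Now suppose that the $\phi_i$ lie in one cell and that $\sum_ic_i\ell_i=0$. Let $G$ be the set of points of $\Omega$ at which at least one $\phi_i$ vanishes. Outside $G$ we have $\sum_ic_i\phi_i=\sum_ic_i\ell_i=0$. By Lemma~\ref{L:slab}(ii), $G\subset\Gamma(\phi_i,\delta)$ for every $i$. Lemma~\ref{L:slab}(i) then gives
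\begin{equation}
\label{onG}
\Big\|\sum_ic_i\phi_i\Big\|_{L_2(\Omega)}\le\sum_i|c_i|\,\|\phi_i\|_{L_2(G)}\le C_1\delta^{3/2}\sum_i|c_i|w(\phi_i),
\end{equation}
which is \eqref{relation}.
\end{proof}

\subsection{The proof of Theorem \ref{T:main}}
\label{SS:main}

Put $q:=d+3$ and $C_2:=4qA(2q)^{\frac3{2d}}$. We first show how to remove a term.

\begin{lemma}
\label{L:remove}
Let $f\in L_2(\Omega)$, and let $S$ be a network with $N\ge2q$ terms and cost at most $M$. Then there is a network $S'$ with fewer than $N$ terms and the same cost such that
\begin{equation}
\label{step}
\|S'-f\|_{L_2(\Omega)}^2\le\|S-f\|_{L_2(\Omega)}^2+C_2^2M^2N^{-2-\frac3d}.
\end{equation}
\end{lemma}

\begin{proof}
Write $S=\sum_{i=1}^Na_i\phi_i$ and $\mu_i:=|a_i|w(\phi_i)>0$. Since $\sum_i\mu_i\le M$, at least $N/2$ of the indices satisfy $\mu_i\le2M/N$. Apply Proposition~\ref{P:cells} with $K:=N/(2q)$. By the pigeonhole principle, there is a set $I$ of $q$ such indices whose atoms lie in one cell.

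The affine functions form a space of dimension $d+1$. The conditions
\begin{equation}
\label{system}
\sum_{i\in I}\lambda_ia_i\ell_i=0,\qquad\sum_{i\in I}\lambda_i\mu_i=0
\end{equation}
are therefore $q-1$ homogeneous linear equations in $q$ unknowns. Take a solution $\lambda\ne0$ and let
\[
h:=\sum_{i\in I}\lambda_ia_i\phi_i.
\]
Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that $\langle S-f,h\rangle_{L_2(\Omega)}\le0$. The second equation in \eqref{system} forces some $\lambda_i$ to be negative. After multiplying $\lambda$ by a positive number, we may thus also assume that $\min_{i\in I}\lambda_i=-1$.

Let $S':=S+h$. This multiplies each $a_i$, $i\in I$, by $1+\lambda_i\ge0$. At least one term disappears, and the cost changes by $\sum_{i\in I}\lambda_i\mu_i=0$. Since $\lambda_i\ge-1$ implies $|\lambda_i|\le2+\lambda_i$, we have
\[
\sum_{i\in I}|\lambda_i|\mu_i\le\sum_{i\in I}(2+\lambda_i)\mu_i=2\sum_{i\in I}\mu_i\le\frac{4qM}N.
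\]
The first equation in \eqref{system} lets us apply \eqref{relation} with $c_i=\lambda_ia_i$, which yields
\[
\|h\|_{L_2(\Omega)}\le AK^{-\frac3{2d}}\,\frac{4qM}N=C_2MN^{-1-\frac3{2d}}.
\]
Expanding $\|(S-f)+h\|_{L_2(\Omega)}^2$ and dropping the nonpositive cross term gives \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $M>\|f\|_{\cV_w}$ and $\e>0$. Choose a network $S$ of cost at most $M$ with $\|S-f\|_{L_2(\Omega)}\le\e$.

If $n\ge2q$, apply Lemma~\ref{L:remove} repeatedly for as long as more than $n$ terms remain. Each number of terms $N>n$ occurs at most once, so
\[
E_n(f)^2\le\e^2+C_2^2M^2\sum_{N>n}N^{-2-\frac3d}\le\e^2+C_2^2M^2n^{-1-\frac3d}.
\]
If $n<2q$, approximate $f$ by zero. Proposition~\ref{P:cells}(i) and the definition of $C_2$ give
\[
E_n(f)\le\e+AM\le\e+C_2Mn^{-\frac12-\frac3{2d}}.
\]
Letting $\e\to0$ and $M\to\|f\|_{\cV_w}$ proves \eqref{main} with $C=C_2$.
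\end{proof}

\begin{remark}
If $f$ is itself a network, we may start from $S=f$. The approximant then uses only atoms of $f$, keeps the signs of their coefficients, and costs no more than $f$. Compression to the original atoms without an increase in cost was obtained by other means in {\rm\cite{Siegel}} for $w\equiv1$ and in {\rm\cite{YS}} for weighted classes.
\end{remark}

\section{Other activations, weights, and domains}
\label{S:variants}

The argument of \S\ref{SS:main} uses only Proposition~\ref{P:cells} and the dimension of the space of affine parts. We record two variants, neither of which is needed for Theorem~\ref{T:main}.

\subsection{Powers of the ReLU and smaller weights}

For an integer $k\ge1$, define $E_n$ and $\cV_w$ as before, but using networks $\sum_ia_i\phi_i^k$ with cost $\sum_i|a_i|w(\phi_i)$.

\begin{theorem}
\label{T:k}
Let $\Omega=B^d$ and $w(\phi)=(1-t)^\gamma$, where $\frac{d+2k}4\le\gamma<\frac{d+2k}4+\frac{2k+1}{4d}$. Every $f\in\cV_w$ satisfies
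\[
E_n(f)\le C\|f\|_{\cV_w}\,n^{-\frac12-\frac{2k+1}{2d}},\qquad n\ge1,
\]
with a constant $C$ that depends only on $d$, $k$, and $\gamma$.
\end{theorem}

The case $\gamma=\frac{d+2k}4$ is \cite[Theorem~3.3]{LSZ}. The case $k=1$ is contained in \cite{YS}, where it is also shown that the upper threshold for $\gamma$ cannot be raised.

\begin{proof}
Write $w(\phi)^2=r^{d+2k+(2k+1)\beta}$, so that $0\le\beta<1/d$. Let $0<\eta\le1$. The computation \eqref{slab}, with $u^{2k}$ in place of $u^2$, gives
\begin{equation}
\label{slabk}
\|\phi^k\|_{L_2(\Gamma(\phi,\eta r^\beta))}\le Cw(\phi)\eta^{k+\frac12}.
\end{equation}
If $r\le2\eta r^\beta$, then $\Gamma(\phi,\eta r^\beta)=\Omega$. For $\eta=1$ this holds for every atom, so $\|\phi^k\|_{L_2(\Omega)}\le Cw(\phi)$.

Put all atoms with $r\le2\eta r^\beta$ in one cell. Sort the others into layers $2^{-j}<r\le2^{1-j}$, $j\ge0$, and let $\delta_j:=\eta2^{-j\beta}$. An atom in layer $j$ satisfies
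\[
\delta_j\le\eta r^\beta<r/2\le2^{-j}.
\]
For each nonempty layer, partition $S^{d-1}$ into at most $C\delta_j^{1-d}$ sets and $(2^{-j},2^{1-j}]$ into at most $3\cdot2^{-j}/\delta_j$ intervals, all of diameter at most $\delta_j/2$. Their products define the cells of that layer. The total number of cells is at most
\[
1+C\eta^{-d}\sum_{j\ge0}2^{-j(1-\beta d)}\le C_3\eta^{-d}.
\]

If $\phi$ and $\phi'$ share a cell, then the zero set of $\phi'$ lies in $\Gamma(\phi,\eta r^\beta)$. This is trivial for the first cell and follows from Lemma~\ref{L:slab}(ii) for the others. Given $K\ge C_3$, take $\eta=(C_3/K)^{1/d}$, so that there are at most $K$ cells. Arguing as in \eqref{onG} and using \eqref{slabk}, we find that within each cell
\[
\sum_ic_i\ell_i^k=0\quad\Longrightarrow\quad
\Big\|\sum_ic_i\phi_i^k\Big\|_{L_2(\Omega)}\le CK^{-\frac{2k+1}{2d}}\sum_i|c_i|w(\phi_i).
\]
For $1\le K<C_3$ the same holds with a single cell, by the triangle inequality.

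The functions $\ell_i^k$ lie in the space of polynomials of degree at most $k$, which has dimension $\binom{d+k}k$. So \S\ref{SS:main} applies with $q=\binom{d+k}k+2$, with $\ell_i^k,\phi_i^k$ in place of $\ell_i,\phi_i$, and with $2k+1$ in place of $3$ in the exponents.
\end{proof}

\subsection{Weighted variation spaces for $\Omega=Q^d$}
\label{SS:cube}

Let $\Omega=Q^d:=[-1,1]^d$ and return to $k=1$. The dictionary now consists of the atoms $(\xi\cdot x-t)_+$, $\xi\in S^{d-1}$, for which $L_\phi:=\{x\in\Omega:\xi\cdot x=t\}$ has positive $(d-1)$-dimensional measure $|L_\phi|$. The weight proposed in \cite{DNPS} is $w(\phi):=|L_\phi|^{1/2}$. The corresponding rate is sketched there for $d=2$ and stated without proof for larger $d$. This weight can be arbitrarily small for atoms that are affine on almost all of $\Omega$, so we reserve $d+1$ neurons for an affine function.

\begin{theorem}
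\label{T:cube}
Let $\Omega=Q^d$ and $w(\phi)=|L_\phi|^{1/2}$. Every $f\in\cV_w$ satisfies
\[
E_{n+d+1}(f)\le C\|f\|_{\cV_w}\,n^{-\frac12-\frac3{2d}},\qquad n\ge1,
\]
with a constant $C$ that depends only on $d$.
\end{theorem}

\begin{proof}
It suffices to prove the bound for a network, with its cost in place of the norm. Since $\ell_+=\ell+(-\ell)_+$, any network is an affine function plus a network of the same cost in which all $t_i\ge0$. The affine functions on $\Omega$ are spanned by the $d+1$ atoms $(1-x_1)_+$ and $(1+x_j)_+$, $1\le j\le d$. By \S\ref{SS:main}, it remains to verify Proposition~\ref{P:cells} for the atoms with $0\le t\le\sqrt d$.

Brunn's theorem \cite[Lecture~5]{Ball} states that, for a convex body $\Omega$, the function
\[
s\mapsto|\{x\in\Omega:\xi\cdot x=s\}|^{1/(d-1)}
\]
is concave on its support. For the cube this function is also even, and hence nonincreasing for $s\ge0$. Integrating over sections gives
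\begin{equation}
\label{slabQ}
\int_{\{x\in\Omega:\ \phi(x)\le\delta\}}\phi^2\,dx\le\tfrac13w(\phi)^2\delta^3,\qquad\delta>0.
\end{equation}
Taking $\delta=\sqrt d$ proves (i). For (ii), label the atoms by $z=(1+t)\xi$ and partition $[-1-\sqrt d,1+\sqrt d]^d$ into $\lfloor K^{1/d}\rfloor^d$ equal cubes. By \eqref{labels}, with $t$ in place of $r$, two atoms in one cell satisfy $|\ell-\ell'|\le CK^{-1/d}=:\delta$ on $\Omega$. Thus $\phi\le\delta$ wherever $\phi'=0$, and \eqref{relation} follows from \eqref{slabQ} as in \eqref{onG}.
\end{proof}

\section{Concluding Remarks}
\label{S:concluding}

Two features account for the brevity of the proof. First, no prescribed atom is ever approximated by other atoms. That would require a relation in which the prescribed atom has coefficient one and the remaining coefficients are bounded, and hence a well-conditioned set of nodes. In Lemma~\ref{L:remove}, any nonzero solution of \eqref{system} will do. The solution decides which atom is removed, and conservation of cost bounds the coefficients. The choice of sign, made in the same step, takes the place of Maurey's theorem.

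Second, \eqref{onG} estimates each atom against its own weight. The weights within a cell need not be comparable, and the quotient $\phi/w(\phi)$ is never differentiated. For this reason, the proof of Theorem~\ref{T:main} has no separate case for atoms near the boundary.

\subsection{Open Problems}

\begin{enumerate}
\item Our choice of sign controls one inner product at each step. This is enough in $L_2$, but it does not give the optimal rates in $L_p$, $p>2$, obtained in \cite{Siegel,YS}. Is there an equally short proof of those rates?
\item The procedure of \S\ref{SS:main} can be run on any given network, provided inner products can be computed. How does it perform when they are estimated from samples?
\end{enumerate}

\end{document}
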